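# The Competition Complexity of Sequential Multi-Item Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with $m$ items meets $k$ independent copies of each of $n$ buyers in uniformly random order, and must serve each copy when it arrives. We determine, up to constant factors, how large $k$ must be for her to earn a $(1-\epsilon)$ fraction of the revenue of the optimal Bayesian auction for the original $n$ buyers. We assume known, finitely supported priors that are independent across buyers and items. The buyers need not be identical, and no regularity is required.

The answer does not depend on $n$ or $m$. For additive buyers it is $\Theta(\sqrt{\ln(1/\epsilon)})$, the rate that Ezra and Garbuz found for a single item. For XOS buyers and for subadditive buyers it is $\Theta(\ln(1/\epsilon))$. The upper bounds use item prices with an entry fee for additive and XOS buyers, and bundle prices for subadditive buyers. The lower bounds hold for all sequential mechanisms. For additive buyers we also show that a constant number of copies earns the full optimal revenue if the seller may finish with second-price auctions.

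## 1 Introduction

Optimal auctions are often too complicated to run, and a basic question in mechanism design is how much extra demand makes up for using a simple one. Bulow and Klemperer [7] showed that, for one item and i.i.d. regular bidders, a second-price auction needs only one more bidder to match Myerson's auction [27]. The amount of extra demand required is called the *competition complexity* [16].

The question matters most with several items, where optimal auctions can require lotteries and enormous menus. Selling the items separately is not enough, since the number of extra bidders must then grow with the number of items [4, 19]. Cai and Saxena [8] removed this dependence by allowing entry fees. For $n$ i.i.d. additive bidders, they obtain a $(1-\epsilon)$ fraction of the optimal revenue from $O(n/\epsilon)$ bidders. Their auctions need all bidders to be present together.

Ezra and Garbuz [18] argued that this need for coordination is itself a form of complexity, and asked how much competition replaces it when buyers come in random order. For one item their answer is $\Theta(\sqrt{\ln(1/\epsilon)})$ copies of each buyer. They prove it for welfare and transfer it to revenue through virtual values. No comparable reduction to a stopping problem is available for several items.

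We answer their question for multi-item revenue, with additive, XOS and subadditive valuations over independent items.

### 1.1 Our Contribution

Our benchmark is the revenue of the best Bayesian incentive compatible mechanism on the original instance. That mechanism may be randomized and may deal with all buyers at once. Our seller knows the priors and posts a menu to one buyer at a time. The table gives the number of copies she needs.

| Valuations over independent items | Closest earlier result | Sequential revenue, random order |
|---|---|---|
| Additive | $O(1/\epsilon)$ for revenue, with i.i.d. buyers and simultaneous auctions [8] | $\Theta(\sqrt{\ln(1/\epsilon)})$, Thm. 5.1 |
| XOS | $O(\ln(1/\epsilon))$ for welfare, with block arrivals [5] | $\Theta(\ln(1/\epsilon))$, Thm. 6.1 |
| Subadditive | A constant fraction of revenue, with one copy and simultaneous auctions [9] | $\Theta(\ln(1/\epsilon))$, Thm. 6.1 |

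The first two upper bounds are attained by two-part tariffs, that is, item prices together with an entry fee. The third is attained by bundle prices. The lower bounds allow arbitrary adaptive menus of lotteries. We have not optimized the constants, which are large, and we make no claims about running time.

**Implications of our results.** First, for every fixed $\epsilon$, a constant number of copies replaces both coordination and lotteries, even for subadditive buyers. We know of no earlier bound independent of $m$ for near-optimal multi-item revenue from sequential mechanisms.

Second, the single-item rate of [18] extends to any number of additive items, but not to XOS valuations. The obstruction comes from incentives. An optimal auction can use expensive bundles to tell a buyer's types apart, and it may need to see all buyers to make these bundles disjoint.

Third, for additive buyers the dependence on $\epsilon$ is entirely due to the lack of coordination. If the seller may sell leftover items by second-price auctions, then $O(1)$ copies earn the full optimal revenue (Theorem 5.4). This removes the $\epsilon$ from the prior-dependent guarantee of [8], and it allows non-identical buyers.

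### 1.2 Our Techniques

**Market prices.** Fix a small constant $\delta$, and let $p$ be item prices that clear the market in expectation when the supply of each item is $\delta$. We bound the optimal revenue by roughly the total price of all items, plus a constant multiple of two terms that measure the surplus buyers retain at these prices.

**The opening stage.** Demand at prices $p$ is small, so many copies can be charged a markup above $p$ before they get in each other's way. This repetition cancels the constant factor in front of the two surplus terms. The stage may leave an arbitrary set of items unsold.

**The clearance stage.** Every item with a positive price is demanded at rate $\delta$. From this we show that any leftover set can be sold for nearly its total price. For subadditive buyers the loss decreases exponentially in $k$. For additive buyers we prove a sharper bound on the optimal revenue, which lets us apply the two-threshold idea of [18] to each item.

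**Hardness.** In our XOS instance, each buyer has an equal-revenue value for one personal item. The seller can extract much more than the monopoly revenue from that item only by bundling it with a "key" that fits the buyer's type. Disjoint keys are easy to find offline and hard to find online.

### 1.3 Further Related Work

**Competition complexity.** Multi-item bounds for simultaneous auctions appear in [3, 4, 8, 13, 16, 19]. Online versions were introduced by Brustle et al. [6] for i.i.d. values and extended to block arrivals in [5]. The latter paper also treats XOS welfare, where independence across items is not needed.

**Approximately optimal revenue.** Without extra buyers, simple mechanisms earn a constant fraction of the optimal revenue from one additive or subadditive buyer [2, 29]. Sequential prices with entry fees do so for many matroid-constrained or XOS buyers [10, 11]. For many subadditive buyers see [9, 15]. Our bound on the optimal revenue adapts the core–tail decomposition [2, 25, 29], the marginal mechanisms of Hart and Nisan [21], and the standard device of discounting a menu, as used in [29].

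**Prophet inequalities.** We use an ex-ante relaxation as in [1], and balanced prices that decrease over time as in [17, 20]. For subadditive buyers we use the prophet inequality of Correa and Cristi [12], in the ex-ante form of [24, 26]. We also use the observation in [12] that an optimal online policy can be implemented by bundle prices.

### 1.4 Organization

Section 2 contains the model and preliminaries. Section 3 bounds the optimal revenue, and Section 4 builds the opening stage. Section 5 treats additive buyers, and Section 6 treats XOS and subadditive buyers. Appendix A proves the preliminary claims.

## 2 Model

**Buyers.** Let $M$ be a set of $m$ items. Buyer $i\in[n]$ has a private type $t_i=(t_{ij})_{j\in M}$. All coordinates $t_{ij}$ are independent and have known, finitely supported distributions. His utility for receiving $S\subseteq M$ is $v_i(t_i,S)$ minus his payment.

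Following [29], we call a function $f(t,S)$ *subadditive over independent items* if it depends only on $S$ and $(t_j)_{j\in S}$, and every $f(t,\cdot)$ is monotone, subadditive and zero on $\emptyset$. All valuations have this form. A valuation is *XOS* if every $v_i(t_i,\cdot)$ is a maximum of nonnegative additive functions, called clauses. It is *additive* if every $v_i(t_i,\cdot)$ is additive. We write $V_{ij}=v_i(t_i,\{j\})$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$.

Let $\mathrm{Rev}$ be the largest expected revenue of a Bayesian incentive compatible, interim individually rational mechanism for these $n$ buyers.

**Sequential Mechanisms.** There are $k$ independent copies of each buyer, and the $nk$ copies arrive in uniformly random order, one per *step*. The seller sees the identity $i$ of the arriving copy but not its type. She offers a menu of priced lotteries over bundles of unsold items. The menu may depend on the past and on her own coins. The copy takes a utility-maximizing option, possibly nothing, and does not return.

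Our upper bounds use two kinds of menus.

- **Bundle prices:** every nonempty bundle of unsold items has a price.
- **Two-part tariffs:** some of the unsold items are offered. A nonempty bundle costs a nonnegative entry fee plus the sum of nonnegative item prices.

For these menus we assume that a buyer picks an inclusion-wise maximal bundle among those of highest utility. The lower bounds hold under any tie-breaking.

**Definition 2.1 (Competition Complexity).** For $\epsilon\in(0,1/e]$, the $(1-\epsilon)$-competition complexity of a class of valuations is the least $k$ with the following property. For all $n,m$ and every instance from the class, some sequential mechanism on $k$ copies has expected revenue at least $(1-\epsilon)\mathrm{Rev}$.

**Tools.** Besides Hoeffding's inequality for sampling without replacement [22], we use two known results.

**Theorem 2.2 ([27, 28]).** A menu of lotteries for one item, offered to one buyer with value $W\ge0$ who may decline, earns at most $\sup_z z\Pr[W\ge z]$, however ties are broken.

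**Theorem 2.3 ([24, Theorem 1.1]).** Let $f_1,\dots,f_N$ be independent, finitely supported, monotone subadditive valuations with $f_s(\emptyset)=0$, revealed in this order. Let $D_s$ be a random bundle jointly distributed with $f_s$, and suppose that $\sum_s\Pr[j\in D_s]\le1$ for every item $j$. Then some online allocation rule has expected welfare at least $\frac18\sum_s\mathbb E[f_s(D_s)]$.

In [24] this is proved with any constant below $1/4$ in place of $1/8$. We need it only for valuations that are not XOS.

### 2.1 Preliminaries

A *median* of $X$ is a number $\mu$ with $\Pr[X\ge\mu]\ge\frac12$ and $\Pr[X\le\mu]\ge\frac12$.

**Lemma 2.4.** Let $f$ be subadditive over independent items, and let $\mu$ be a median of $f(t,A)$. Call $j\in A$ *heavy* if $f(t,\{j\})>\mu$, and *light* otherwise. Then:

1. With probability at least $1/2$ no item is heavy, and $\sum_{j\in A}\Pr[j\text{ is heavy}]\le1$.
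2. $\mathbb E[f(t,\{j\in A: j\text{ is light}\})]\le3\mu$.

**Market Prices.** Throughout the paper, $K=2^{16}$ and $\delta=1/K$. Consider the linear program that chooses a random bundle $D_i$ for each type of each buyer, so as to maximize $\sum_i\mathbb E[v_i(t_i,D_i)]$ subject to $\sum_i\Pr[j\in D_i]\le\delta$ for all $j$. Fix an optimal solution, and let $x_{ij}=\Pr[j\in D_i]$.

By duality there are prices $p_j\ge0$ such that $D_i$ always maximizes $v_i(t_i,S)-p(S)$ over $S\subseteq M$, and

$$\sum_i x_{ij}\le\delta,\quad\text{with equality if }p_j>0.\tag{1}$$

Define the surplus

$$u_i(t_i,A)=\max_{S\subseteq A}\big(v_i(t_i,S)-p(S)\big).$$

It is again subadditive over independent items. Let $\tau_i$ be a median of $u_i(t_i,M)$, and put

$$W_{ij}=u_i(t_i,\{j\})=(V_{ij}-p_j)^+,\qquad h_{ij}=\Pr[W_{ij}>\tau_i].$$

Unless we say otherwise, "heavy" refers to $u_i$ and means $W_{ij}>\tau_i$.

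**Lemma 2.5.** Every $T\subseteq D_i$ satisfies $v_i(t_i,T)\ge p(T)$. Moreover, $h_{ij}\le2x_{ij}$.

**Quantiles.** Generate $t_{ij}$ from an independent uniform variable $\xi_{ij}\in(0,1]$, in such a way that $W_{ij}=Q_{ij}(\xi_{ij})$ for a non-increasing, left-continuous step function $Q_{ij}$. Then $j$ is heavy exactly when $\xi_{ij}\le h_{ij}$. For integers $\ell\ge0$ let

$$r_{ij\ell}=\max_{0<q\le2^{-\ell}h_{ij}}q\,Q_{ij}(q),$$

with $r_{ij\ell}=0$ if $h_{ij}=0$. These numbers are non-increasing in $\ell$, and

$$z\cdot\Pr[W_{ij}\ge z,\ \xi_{ij}\le2^{-\ell}h_{ij}]\le r_{ij\ell}\quad\text{for all }z\ge0.\tag{2}$$

Our two surplus terms are

$$\mathrm{Fee}=\sum_i\tau_i,\qquad \mathrm{Tail}_L=\sum_{i,j}\sum_{\ell=0}^{L}r_{ij\ell}.$$

**Rounds.** In the upper bounds $k$ is a multiple of $8$. Put $\lambda=1/(4n)$ and $\beta=e^{-k/8}$. A *round* consists of $1/\lambda$ steps, so the first $nk/2$ steps form $k/8$ rounds. Identity $i$ is *depleted* at a step if at least $3k/4$ of its copies arrived before that step.

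**Observation 2.6.** At each step $s\le nk/2$, each identity is depleted with probability at most $\beta$. During these steps the seller can mark arriving copies as *admitted*, so that no copy of a depleted identity is admitted and, given the past, each other identity has a copy admitted at step $s$ with probability exactly $\lambda$. The type of an admitted copy of $i$ is a fresh draw from the prior of $i$.

## 3 Bounding the Optimal Revenue

In this section we compare $\mathrm{Rev}$ with the market prices.

**Lemma 3.1.**

1. For subadditive buyers, if $\eta\in(0,1]$ and $L$ is an integer with $2^L\ge32/\eta$, then
$$\mathrm{Rev}\le(1+\eta)\,p(M)+12\,\mathrm{Fee}+8\,\mathrm{Tail}_L.$$
2. For additive buyers, with $Z_j=\min\{p_j,\max_iV_{ij}\}$,
$$\mathrm{Rev}\le\sum_j\mathbb E[Z_j]+12\,\mathrm{Fee}+8\,\mathrm{Tail}_0.$$

We work with one buyer at a time and drop his index. Given $L\ge0$, call item $j$ *extreme* if $\xi_j\le2^{-L}h_j$. Let $U_j=u(t,M\setminus\{j\})$, which does not depend on $t_j$.

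**Lemma 3.2.** If $g(t)\le u(t,M)$ for all $t$, then

$$\mathbb E[g]\le12\tau+4\sum_j\sum_{\ell=0}^Lr_{j\ell}+\sum_j\mathbb E\big[(g-4U_j)^+\,\mathbf 1[j\text{ is extreme}]\big].$$

*Proof.* If there are extreme items, let $J$ be one with the largest $W_j$. Define

$$Y=u(t,\{\text{light items}\})+\sum_{j\text{ heavy},\ j\ne J}W_j.$$

If no item is extreme, then $g\le Y$ by subadditivity. Otherwise $U_J\le Y$, so $g\le4Y+(g-4U_J)^+$. It therefore suffices to show that $\mathbb E[Y]\le3\tau+\sum_j\sum_{\ell=0}^Lr_{j\ell}$.

The light items contribute at most $3\tau$, by Lemma 2.4. The contribution of item $j$ when it is heavy but not extreme is

$$\sum_{\ell=1}^L\int_{2^{-\ell}h_j}^{2^{1-\ell}h_j}Q_j(q)\,dq\le\sum_{\ell=1}^Lr_{j\ell}.$$

Finally, if $j$ is extreme and $j\ne J$, then another extreme item $j'$ has $W_{j'}\ge W_j$. Conditioning on $\xi_j$ and applying (2) to each $j'$ bounds this contribution by $h_j\sum_{j'}r_{j'L}$. Since $\sum_jh_j\le1$, these contributions total at most $\sum_{j'}r_{j'0}$. ∎

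*Proof of Lemma 3.1.* Fix an optimal mechanism and a buyer. Let $S(t)$ be his random bundle and $P(t)$ his expected payment when he reports $t$.

**Part 1.** Let $g(t)=P(t)-(1+\eta)\mathbb E[p(S(t))]$. Individual rationality gives $g(t)\le u(t,M)$. We claim that for every $j$,

$$\mathbb E\big[(g-4U_j)^+\,\mathbf 1[j\text{ is extreme}]\big]\le4L\,r_{jL}.\tag{3}$$

Fix all coordinates except $t_j$. This fixes $U=U_j$. For a value $\sigma$ of $t_j$, write

$$y=\Pr[j\in S],\qquad\kappa=\mathbb E[p(S\setminus\{j\})],\qquad\pi=P-\mathbb E[p(S)].$$

Primes denote the same quantities for another value $\sigma'$. Call $\sigma$ *relevant* if it makes $j$ heavy and $g>4U$. Since $g\le\pi-\eta\kappa$, a relevant $\sigma$ has $\pi>4U$ and $\kappa<\pi/\eta$.

Let $\sigma$ and $\sigma'$ be relevant, and let $W'=V'_j-p_j$ be the surplus of $\sigma'$ for item $j$. The value of $\sigma'$ for a bundle $T$ is at least $V_j'\mathbf 1[j\in T]$ and at most $V_j'\mathbf 1[j\in T]+p(T\setminus\{j\})+U$. Hence truthful reporting gives $\sigma'$ utility at most $y'W'+U-\pi'$, while reporting $\sigma$ gives at least $yW'-\pi-\kappa$. Individual rationality and incentive compatibility now yield

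$$y'W'>\tfrac34\pi',\qquad(y'-y)W'>\tfrac34\pi'-2\pi/\eta.\tag{4}$$

Define the *level* of a relevant $\sigma$ as $\lfloor\log_2\pi\rfloor$, and split the relevant values into $L$ classes according to their level modulo $L$. For one class, form the single-item menu that offers probability $y$ at price $\pi/2$ for each $\sigma$ in the class.

Suppose that $\sigma$ and $\sigma'$ belong to this class and that $\sigma$ has the lower level. Then $\pi<2^{1-L}\pi'\le\eta\pi'/16$, so (4) gives $(y'-y)W'>\frac58\pi'$. Thus a buyer with value $W'$ strictly prefers the option of $\sigma'$ to every option of lower level. By (4), he also prefers it to declining. He therefore pays at least $\pi'/4$.

Offer this menu to a buyer with value $W_j\mathbf 1[j\text{ is extreme}]$. By Theorem 2.2 and (2), it earns at most $r_{jL}$. Summing over the classes gives

$$\mathbb E\big[\pi\,\mathbf 1[t_j\text{ is relevant and }j\text{ is extreme}]\big]\le4Lr_{jL}.$$

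This implies (3), because $g\le\pi$.

We have $Lr_{jL}\le\sum_{\ell=0}^Lr_{j\ell}$, so Lemma 3.2 gives $\mathbb E[g]\le12\tau+8\sum_j\sum_{\ell=0}^Lr_{j\ell}$. Summing over buyers proves Part 1, since their bundles are disjoint.

**Part 2.** Take $L=0$, so that extreme means heavy. Let $y_l(t)=\Pr[l\in S(t)]$ and

$$g(t)=P(t)-\sum_ly_l(t)\min\{V_l,p_l\}.$$

Individual rationality gives $g\le\sum_lW_l=u(t,M)$. Fix all coordinates except $t_j$, and put

$$\pi=P-p_jy_j-\sum_{l\ne j}y_lV_l.$$

When $j$ is heavy, $g=\pi+\sum_{l\neq j}y_lW_l\le\pi+U_j$. Also, if $\sigma'$ makes $j$ heavy, its utility from reporting $\sigma$ is exactly $y_j(\sigma)W'-\pi(\sigma)$.

Consider the values $\sigma$ that make $j$ heavy and have $\pi(\sigma)>0$. Their pairs $(y_j(\sigma),\pi(\sigma))$ form a single-item menu in which each such $\sigma$ finds its own pair optimal. Theorem 2.2 and (2) give $\mathbb E[\pi^+\mathbf 1[j\text{ is heavy}]]\le r_{j0}$. By Lemma 3.2, $\mathbb E[g]\le12\tau+5\sum_jr_{j0}$.

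Now sum over buyers. Each item $l$ goes to at most one buyer, so the subtracted terms total at most $\sum_l\mathbb E[Z_l]$. ∎

## 4 The Opening Stage

The *markup* on a sale of a bundle $T$ is the payment minus $p(T)$. In this section we collect the surplus terms of Lemma 3.1 as markups.

**Lemma 4.1.** Let $L\ge0$, $C=\max\{K,64(L+1)\}$ and $k\ge8C$. By offering bundle prices to admitted copies in the first $C$ rounds, the seller can obtain an expected total markup of at least $12\,\mathrm{Fee}+8\,\mathrm{Tail}_L$.

For XOS buyers, two-part tariffs suffice. For these buyers the guarantee also holds if items may be removed at steps with no admitted copy, provided that removals do not depend on the future and each item is removed with probability at most $1/8$.

*Proof.* Note that $\beta\le1/64$. We collect twice the larger of the two terms.

**Case 1: $8\,\mathrm{Tail}_L\ge12\,\mathrm{Fee}$.** Spend $64$ rounds on each index $\ell=0,\dots,L$. For $h_{ij}>0$, let $q_{ij\ell}$ attain the maximum that defines $r_{ij\ell}$, and let $z_{ij\ell}=Q_{ij}(q_{ij\ell})>\tau_i$.

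When a copy of $i$ is admitted at index $\ell$, select each item $j$ with $h_{ij}>0$ independently, with probability $q_{ij\ell}/\Pr[W_{ij}\ge z_{ij\ell}]$. Offer the selected unsold items at prices $p_j+z_{ij\ell}$, with no fee.

Call $j$ *acceptable* if it is selected and $W_{ij}\ge z_{ij\ell}$. This has probability $q_{ij\ell}$. By subadditivity, dropping an unacceptable item from an offered bundle strictly increases utility, so only acceptable items are bought. By Lemma 2.5 and (1), item $j$ is sold in this stage with probability at most

$$64\sum_i\sum_\ell q_{ij\ell}\le128\sum_ih_{ij}\le256\delta.$$

Thus, at any step, the probability that $j$ is available and $i$ is not depleted is at least $1-256\delta-\frac18-\beta\ge\frac12$.

Acceptable items are heavy. So if $j$ is available and acceptable, and no other item is heavy, the copy buys $\{j\}$. The last condition is independent of the others and has probability at least $1/2$. Each step at index $\ell$ therefore earns an expected markup of at least $\frac\lambda4\sum_{i,j}r_{ij\ell}$. The total is at least $16\,\mathrm{Tail}_L$.

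**Case 2: $8\,\mathrm{Tail}_L<12\,\mathrm{Fee}$.** We use $K$ rounds, that is, $N=K/\lambda$ steps. Let $f_i=\min\{u_i,\tau_i\}$, which is monotone and subadditive. Since $u_i(t_i,D_i)=u_i(t_i,M)$,

$$\sum_i\mathbb E[f_i(t_i,D_i)]\ge\mathrm{Fee}/2.\tag{5}$$

Given monotone set functions $\Phi_1,\dots,\Phi_{N+1}$, a step $s$ and a set $R\subseteq M$, write

$$\Delta(T)=\Phi_{s+1}(R)-\Phi_{s+1}(R\setminus T),\qquad\Gamma_i=\max_{T\subseteq R}\big(f_i(t_i,T)-\Delta(T)\big)\in[0,\tau_i].$$

We first construct such functions satisfying, for all $s$ and $R$,

$$\Phi_{N+1}=0,\qquad\Phi_1(M)\ge\frac{K\,\mathrm{Fee}}{16},\qquad\Phi_s(R)\le\Phi_{s+1}(R)+\lambda\sum_i\mathbb E[\Gamma_i].\tag{6}$$

*Subadditive buyers.* Consider $N$ independent auxiliary valuations. Each is drawn as $f_i(t_i,\cdot)$ with probability $\lambda$ for every $i$, and is zero otherwise. Let $\Phi_s(R)$ be the optimal expected online welfare from allocating $R$ to valuations $s,\dots,N$. The last condition in (6) is then the Bellman equation. The bundles $D_i$ use each item at most $N\lambda\delta=1$ times in expectation, so Theorem 2.3 and (5) give the middle condition.

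*XOS buyers.* Take a clause $\hat v$ of $v_i(t_i,\cdot)$ that is tight on $D_i$. For $j\in D_i$, optimality of $D_i$ gives

$$p_j\le v_i(t_i,D_i)-v_i(t_i,D_i\setminus\{j\})\le\hat v_j.$$

The numbers $\hat v_j-p_j$ for $j\in D_i$ sum to $u_i(t_i,D_i)$. Scale them down so that they sum to $f_i(t_i,D_i)$, and call the results $a_{ij}$. Set $a_{ij}=0$ outside $D_i$. Then $\sum_{j\in T}a_{ij}\le f_i(t_i,T)$ for every $T\subseteq D_i$. Define

$$b_j=K\sum_i\mathbb E[a_{ij}],\qquad\Phi_s(R)=\frac{N+1-s}{2N}\,b(R).$$

By (5), $\Phi_1(M)=b(M)/2\ge K\,\mathrm{Fee}/4$. Choosing $T=D_i\cap R$ in $\Gamma_i$ gives

$$\lambda\sum_i\mathbb E[\Gamma_i]\ge\lambda\sum_{j\in R}\Big(\frac{b_j}K-\frac{\delta b_j}2\Big)=\frac{b(R)}{2N}.$$

This proves (6). Here $\Delta$ is additive.

*The menus.* Let $\theta=1/64$, and let $R_s$ be the set of available items before step $s$. We use $\Delta$ and $\Gamma_i$ with $R=R_s$. An admitted copy of $i$ may buy any nonempty $T\subseteq R_s$ for

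$$p(T)+\theta\Delta(T)+\theta\tau_i.$$

For XOS buyers this is a two-part tariff with fee $\theta\tau_i$.

Suppose that $\Gamma_i>\theta\tau_i$, and let $T$ attain $\Gamma_i$. Some nonempty $T'\subseteq T$ has $v_i(t_i,T')-p(T')\ge f_i(t_i,T)$, and $\Delta(T')\le\Delta(T)$. So $T'$ gives positive utility, and the copy buys something. Since $\Gamma_i\le\tau_i$, the fee collected from an admitted copy is therefore always at least $\theta(\Gamma_i-\theta\tau_i)$.

Whichever bundle is bought, the term $\theta\Delta$ in its price equals the resulting drop in $\theta\Phi_{s+1}$. By (6) and Observation 2.6,

$$\mathbb E\big[\text{markup at step }s+\theta\Phi_{s+1}(R_{s+1})-\theta\Phi_s(R_s)\big]\ge-\lambda\theta(\theta+\beta)\,\mathrm{Fee}.$$

Summing over $s$, the expected total markup is at least

$$\theta K\Big(\frac1{16}-\frac1{64}-\frac1{64}\Big)\mathrm{Fee}=32\,\mathrm{Fee}.$$

For XOS buyers, removals lower the potential by at most $b(M)/16$ in expectation. Since $b(M)/2-b(M)/16\ge K\,\mathrm{Fee}/16$, the same bound holds with removals. ∎

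## 5 Additive Buyers

In this section we show that many additive items need the same order of competition as one item.

**Theorem 5.1.** The $(1-\epsilon)$-competition complexity of additive valuations over independent items is $\Theta(\sqrt{\ln(1/\epsilon)})$. The upper bound is attained by two-part tariffs.

Section 5.1 proves the upper bound, and Section 5.2 proves the lower bound.

### 5.1 Additive Buyers: Mechanism

**Lemma 5.2.** Let $d=\lceil\sqrt{\ln(1/\epsilon)}\rceil$. For additive buyers, two-part tariffs earn at least $(1-\epsilon)\mathrm{Rev}$ from $k=32Kd$ copies.

*Proof.* As in [18], each item has a high price and a low price. We switch between them separately for each identity, by counting its copies.

Let $c_j$ be the smallest number with $\Pr[Z_j\le c_j]\ge e^{-d}$. Then $c_j\le p_j$, and

$$\mathbb E[Z_j]\le c_j+(p_j-c_j)(1-e^{-d}).\tag{7}$$

Also $\prod_i\Pr[V_{ij}<c_j]=\Pr[Z_j<c_j]<e^{-d}$. By continuity there is $\omega_j\in[0,1]$ such that the numbers $y_{ij}=\omega_j\Pr[V_{ij}\ge c_j]$ satisfy $\prod_i(1-y_{ij})=e^{-d}$. In particular, $\sum_iy_{ij}\le d$.

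Call the last $k/4$ copies of each identity *late*. Late copies are never admitted. The mechanism works as follows.

1. In the first $K$ rounds, admitted copies face the opening stage with $L=0$.
2. From then until step $nk/2$, admitted copies are offered every unsold item $j$ at price $p_j$.
3. Whenever a late copy arrives, each unsold item $j$ is offered to it independently with probability $\omega_j$, at price $c_j$.

All other copies are offered nothing. Fix an item $j$.

**Early sales at the low price.** A late copy of $i$ arrives by step $nk/2$ with probability at most $\beta=e^{-4Kd}$. Types and coins are independent of the order. Hence $j$ is sold to a late copy by that step with probability at most

$$\beta k\sum_iy_{ij}\le32Kd^2e^{-4Kd}\le e^{-3d}<\tfrac18.$$

We may therefore treat these sales as removals in Lemma 4.1.

**Sales at the high price.** Suppose that $p_j>0$, and let $a_s$ be the probability that $j$ is unsold before step $s$. Lemma 2.5 gives $\Pr[V_{ij}\ge p_j]\ge x_{ij}$. So while rule 2 applies, (1) yields

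$$a_{s+1}\le a_s-\lambda\sum_ix_{ij}(a_s-\beta)=a_s-\lambda\delta(a_s-\beta).$$

Rule 2 applies for at least $3Kd$ rounds. Thus $j$ is unsold after step $nk/2$ with probability at most $e^{-3d}+\beta$. Adding the probability of an early sale at the low price, we see that $j$ is sold to an admitted copy with probability at least $1-3e^{-3d}\ge1-e^{-d}$.

**No sale.** Item $j$ stays unsold only if no late copy is both offered it and willing to pay $c_j$. This has probability at most $\prod_i(1-y_{ij})^{k/4}=e^{-dk/4}\le\epsilon$.

Let $Y_j$ equal $p_j$ if $j$ is sold to an admitted copy, $c_j$ if it is sold to a late copy, and $0$ otherwise. By the last two paragraphs and (7),

$$\mathbb E[Y_j]\ge(1-\epsilon)c_j+(p_j-c_j)(1-e^{-d})\ge(1-\epsilon)\mathbb E[Z_j].$$

This also holds when $p_j=0$, since all terms then vanish. The revenue is $\sum_jY_j$ plus the markup of the opening stage. Lemmas 3.1(2) and 4.1 complete the proof. ∎

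### 5.2 Additive Buyers: Hardness

The lower bound is that of Ezra and Garbuz [18]. We only need to check that the optimal revenue on their instance equals the optimal welfare, and we include the calculation for completeness.

**Lemma 5.3.** Even for one item, sequential mechanisms need $\Omega(\sqrt{\ln(1/\epsilon)})$ copies.

*Proof.* Let $d=\sqrt{\ln(1/\epsilon)}$ and $a=\sqrt\epsilon$, and suppose that $k\le d/2$. Buyer 1 has value $1$. Buyer 2 has value $0$ with probability $e^{-d}$, and value $1+a$ otherwise. Offering the item to buyer 2 at $1+a$, and then to buyer 1 at $1$, extracts the full welfare. Thus $\mathrm{Rev}=1+a-ae^{-d}$.

With probability $\binom{2k}{k}^{-1}\ge2^{-d}$, all copies of buyer 1 come first. On this event, keeping the item for buyer 2 yields expected welfare at most $(1+a)(1-e^{-dk})\le1-a^2$. So the conditional expected welfare is at most $1$.

Expected revenue is at most expected welfare, which is at most $1+a-a2^{-d}$. On the other hand, $(1-\epsilon)\mathrm{Rev}\ge1+a-a(e^{-d}+2a)$. This is larger for small $\epsilon$, because $a=e^{-d^2/2}$. ∎

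### 5.3 Additive Buyers: A Final Auction

If the seller can gather some of the buyers, the loss disappears.

**Theorem 5.4.** For additive valuations over independent items, $10K+2$ copies suffice to earn at least $\mathrm{Rev}$, using sequential two-part tariffs followed by a second-price auction for each unsold item.

*Proof.* Run the opening stage with $L=0$ on $8K$ copies of each buyer, in random order. Auction every unsold item among the other $2(K+1)$ copies of each buyer.

An item sold in the opening stage brings $p_j\ge\mathbb E[Z_j]$ in addition to the markup. By Lemmas 3.1(2) and 4.1, it suffices to show that an auction for $j$ earns at least $\mathbb E[Z_j]$.

Let $0\le z<p_j$. By Lemma 2.5 and (1),

$$q:=\Pr[Z_j\le z]=\prod_i\Pr[V_{ij}\le z]\le\prod_i(1-x_{ij})\le e^{-1/K}.$$

Split the bidders into two groups, each with $K+1$ copies of every buyer. The second-highest value is at most $z$ only if all values in one of the groups are at most $z$. This has probability at most $2q^{K+1}\le q$. Hence the auction price stochastically dominates $Z_j$. ∎

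## 6 XOS and Subadditive Buyers

We now prove our main result.

**Theorem 6.1.** The $(1-\epsilon)$-competition complexity is $\Theta(\ln(1/\epsilon))$ both for XOS and for subadditive valuations over independent items. The upper bound is attained by two-part tariffs for XOS valuations, and by bundle prices for subadditive valuations.

Section 6.1 proves the upper bound, and Section 6.2 proves the lower bound.

### 6.1 XOS and Subadditive Buyers: Mechanism

The clearance stage rests on a statement about one buyer that holds for every leftover set.

**Lemma 6.2.** For every subadditive buyer $i$, set $R\subseteq M$ and $\alpha\in[0,1]$, there is a two-part tariff on $R$ under which the purchased bundle $T$ satisfies

$$\mathbb E[\text{payment}-\alpha p(T)]\ge\frac{1-\alpha}8\sum_{j\in R}p_jx_{ij}.$$

*Proof.* Call a bundle *affordable* if each of its subsets $T'$ has $v_i(t_i,T')\ge p(T')$. Let $f(t_i,A)$ be the largest value of $p(T)$ over affordable $T\subseteq A$. Subsets of affordable bundles are affordable, so $f$ is subadditive over independent items.

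Let $\mu$ be a median of $f(t_i,R)$. Item $j$ is heavy for $f$ exactly when $V_{ij}\ge p_j>\mu$. Put

$$B=\sum_{j\in R:\,p_j>\mu}p_j\Pr[V_{ij}\ge p_j].$$

By Lemma 2.5, $D_i\cap R$ is affordable. Together with Lemma 2.4 this gives

$$\sum_{j\in R}p_jx_{ij}\le\mathbb E[f(t_i,R)]\le3\mu+B\le4\max\{\mu,B\}.$$

It thus suffices to obtain $(1-\alpha)\max\{\mu,B\}/2$.

**Case 1: $\mu\ge B$.** Offer $R$ at item prices $\alpha p_j$ with fee $(1-\alpha)\mu$. With probability at least $1/2$, some affordable bundle has $p$-value at least $\mu$. That bundle gives nonnegative utility, so the expected fee is at least $(1-\alpha)\mu/2$.

**Case 2: $\mu<B$.** Offer only the items of $R$ with $p_j>\mu$, at prices $p_j$ and with no fee. By subadditivity the buyer takes only heavy items. If $j$ is the only heavy item, he takes $\{j\}$. By Lemma 2.4 and independence, this has probability at least $\frac12\Pr[V_{ij}\ge p_j]$. We obtain at least $(1-\alpha)B/2$. ∎

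**Lemma 6.3.** Let $L=\lceil\log_2(64/\epsilon)\rceil$. For subadditive buyers, bundle prices earn at least $(1-\epsilon)\mathrm{Rev}$ from $k=72KL$ copies. For XOS buyers, two-part tariffs do so.

*Proof.* There are $9KL$ rounds, and the opening stage takes at most $KL$ of them. Use the next $8KL$ rounds for clearance. Number their steps $s=1,\dots,N$, where now $N=8KL/\lambda$, and let $R_s$ be the unsold set before step $s$. Put

$$\gamma=\frac{\lambda\delta}8,\qquad\alpha_s=1-(1+\gamma)^{-(N+1-s)}.$$

Then $\alpha_{N+1}=0$ and $\alpha_s-\alpha_{s+1}=\gamma(1-\alpha_s)$. Since $1+\gamma\ge2^\gamma$ and $\gamma N=L$, we also have $\alpha_1\ge1-2^{-L}$.

At step $s$, offer an admitted copy the tariff of Lemma 6.2 for $R_s$ and $\alpha_s$. Let $P_s$ be the payment received. By (1), $\sum_i\sum_{j\in R}p_jx_{ij}=\delta p(R)$ for every $R$. Depleted identities account for at most $\beta\delta p(M)$ of this sum in expectation. Therefore

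$$\mathbb E\big[P_s-\alpha_s\,p(R_s\setminus R_{s+1})\big]\ge(\alpha_s-\alpha_{s+1})\big(\mathbb E[p(R_s)]-\beta p(M)\big).$$

Using $p(R_s)\ge p(R_{s+1})$ on the right and rearranging,

$$\mathbb E[P_s]\ge\alpha_s\mathbb E[p(R_s)]-\alpha_{s+1}\mathbb E[p(R_{s+1})]-(\alpha_s-\alpha_{s+1})\beta p(M).$$

The sum over $s$ telescopes, so clearance earns at least $\mathbb E[p(R_1)]-(2^{-L}+\beta)p(M)$.

The opening stage earns $\mathbb E[p(M\setminus R_1)]$ plus its markup. Since $\beta\le2^{-L}\le\epsilon/64$, the total expected revenue is at least

$$(1-\epsilon/32)\,p(M)+12\,\mathrm{Fee}+8\,\mathrm{Tail}_L.$$

Finally, $1-\epsilon/32\ge(1-\epsilon)(1+\epsilon/2)$. The claim follows from Lemma 3.1(1) with $\eta=\epsilon/2$. ∎

### 6.2 XOS and Subadditive Buyers: Hardness

**Lemma 6.4.** There is an absolute constant $C$ with the following property. For every $k\ge1$, there is an instance with XOS valuations over independent items on which every sequential mechanism with $k$ copies earns at most $(1-e^{-Ck})\mathrm{Rev}$.

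A $(1-\epsilon)$ guarantee thus requires $k\ge\ln(1/\epsilon)/C$. As in the lower bound of Kleinberg and Weinberg [23] for matroid intersections, one choice will commit the seller to a small compatible family. Here the choices are bundles used for screening.

*Proof.* Let $G=\lceil e^{17k}\rceil$, and let $w_g=G/g$ for $g\in[G]$. Put

$$\Lambda=\sum_{g}w_g\ge G\ln G\ge17Gk.$$

**Items.** For each $g\in[G]$, form a graph whose vertices are the pairs $(\omega,s)\in[32k]^{32}\times[32]$. Two vertices are adjacent when their vectors $\omega$ differ. Every edge of each of these $G$ graphs is an item, which we call a *token*. Let $m_0$ be the number of tokens.

The *key* $A(g,\omega,s)$ is the set of edges at vertex $(\omega,s)$ of graph $g$. The keys are distinct and have a common size $\rho$. Two different keys intersect exactly when they have the same $g$ and different $\omega$. There are also $32G$ *personal* items $e_1,\dots,e_{32G}$.

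**Buyers.** Buyer $0$ is additive, with value $G$ for each token and $0$ for each personal item. Each buyer $i\in[32G]$ has a uniformly random type

$$(g,s,\sigma)\in[G]\times[32]\times[32k].$$

This type is stored in the coordinate of item $e_i$, and all other coordinates are constant. A set $A$ of tokens *fits* the type if $|A|<\rho$, or if $A=A(g,\omega,s)$ for some $\omega$ with $\omega_s=\sigma$. For a bundle $S$ whose set of tokens is $A$, let

$$v_i(t_i,S)=G|A|+w_g\cdot\mathbf 1[e_i\in S\text{ and }A\text{ fits }t_i].$$

This depends on the type only when $e_i\in S$.

To see that $v_i$ is XOS, take one clause that gives $G$ to every token. For each fitting set $F$, add a clause that gives $G$ to every token of $F$ and $w_g$ to $e_i$. If $A$ fits, the clause for $F=A$ attains $v_i(t_i,S)$, and no clause exceeds it. Subsets of fitting sets fit, so if $A$ does not fit, every fitting $F$ misses a token of $A$. The first clause is then the largest, because $w_g\le G$.

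**The optimal revenue.** Collect all reports. For each pair $(g,s)$ that is reported, select one buyer who reported it. For each $g$, choose a vector $\omega$ whose coordinate $\omega_s$ is the $\sigma$ reported by the buyer selected for $(g,s)$, whenever there is one. Give that buyer his personal item and the key $A(g,\omega,s)$, at price $G\rho+w_g$. These bundles are disjoint. Sell the remaining tokens to buyer $0$ at $G$ each.

A truthful buyer has utility zero. No report gives positive utility, because a key from graph $g$ fits only types with that same $g$. The mechanism is therefore incentive compatible and individually rational. Each pair $(g,s)$ is reported with probability at least $1-1/e\ge1/2$, so

$$\mathrm{Rev}\ge R_0:=Gm_0+16\Lambda.\tag{8}$$

**One step of a sequential mechanism.** Define the *premium* of a sale as the payment minus $G$ times the number of tokens sold. The total revenue is at most $Gm_0$ plus the total premium. Copies of buyer $0$ have nonpositive expected premium.

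Consider a copy of buyer $i\ge1$, and fix the history and its menu. Call a sale *keyed* if the copy receives $e_i$ and its set of tokens is a key that fits its type. For the option chosen by type $t$, define:

- $\pi$, the expected premium;
- $\kappa$, the probability of a keyed sale;
- $y$, the probability of receiving $e_i$ together with fewer than $\rho$ tokens.

Write $w=w_g$ for this type. We claim that, in expectation over the type,

$$\mathbb E[\pi]\le4+4\,\mathbb E[w\kappa].\tag{9}$$

Type $t$ has utility $w(y+\kappa)-\pi\ge0$. The option chosen by another type $t'$ would give it at least $wy'-\pi'$. Hence

$$w(y+\kappa)-\pi\ge wy'-\pi'.\tag{10}$$

Call $t$ *good* if $\pi>4w\kappa$. Form the single-item menu that offers probability $y$ at price $\pi/2$ for every good type. A good type $t$, with value $w$, gets utility $wy-\pi/2\ge\pi/2-w\kappa>0$ from its own option, so it buys.

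If it chooses the option of $t'$, then $wy'-\pi'/2\ge wy-\pi/2$. Adding this to (10) gives $\pi'\ge\pi-2w\kappa>\pi/2$. So it pays more than $\pi/4$.

Since $\Pr[w\ge G/g]=g/G$, Theorem 2.2 bounds the revenue of this menu by $1$. Good types thus contribute at most $4$ to $\mathbb E[\pi]$. All other types have $\pi\le4w\kappa$, which proves (9).

**Keyed sales are rare.** The first keyed sale from graph $g$ fixes a vector $\omega$. Every later keyed sale from that graph uses the same $\omega$, since the keys must be disjoint. It therefore needs a copy whose type is $(g,s,\omega_s)$ for some $s$.

Each later copy has such a type with probability $1/(32kG)$, and there are at most $32kG$ copies of buyers other than $0$. The expected number of keyed sales from graph $g$ is thus at most $2$.

Summing (9) over all copies, the expected revenue is at most

$$Gm_0+128Gk+8\Lambda\le R_0-8Gk\le R_0-1,$$

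where we used $\Lambda\ge17Gk$. We have $m_0\le G\,\big(32\cdot(32k)^{32}\big)^2$ and $\Lambda\le G^2$, so $R_0\le e^{Ck}$ for an absolute constant $C$. By (8), the revenue is at most $(1-1/R_0)R_0\le(1-e^{-Ck})\mathrm{Rev}$. ∎

## A Proofs for Section 2.1

*Proof of Lemma 2.4.* A heavy item forces $f(t,A)>\mu$. By independence, $\prod_{j\in A}(1-\Pr[j\text{ is heavy}])\ge1/2$. Hence the probabilities of being heavy sum to at most $\ln2<1$.

For the second part we use a stopping argument in the style of the Hoffmann-Jørgensen inequality. Scan $A$ in a fixed order, adding each light item to the current group. As soon as the value of the group exceeds $\mu$, close it and start a new one. A closed group has value at most $2\mu$, and the final open group has value at most $\mu$.

A newly started group can close only if the set of items not yet scanned has value above $\mu$. Given the scanned coordinates, this has probability at most $1/2$, by independence and monotonicity. The expected number of closed groups is thus at most $\sum_{a\ge1}2^{-a}=1$. Subadditivity now gives the bound $3\mu$. ∎

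*Proof of Lemma 2.5.* The first claim is a known property of demanded bundles (see [14]). Optimality of $D_i$ and subadditivity give

$$p(T)\le v_i(t_i,D_i)-v_i(t_i,D_i\setminus T)\le v_i(t_i,T).$$

For the second claim, suppose that $W_{ij}>\tau_i$ and $u_i(t_i,M\setminus\{j\})\le\tau_i$. Then every utility-maximizing bundle at prices $p$ contains $j$. The two events are independent, and the second has probability at least $1/2$. Hence $x_{ij}\ge h_{ij}/2$. ∎

*Proof of Observation 2.6.* The positions of the $k$ copies of $i$ are a sample without replacement from $[nk]$. For $s\le nk/2$, the expected number of them before step $s$ is at most $k/2$. By Hoeffding's inequality, this number reaches $3k/4$ with probability at most $e^{-2(k/4)^2/k}=\beta$.

If $i$ is not depleted, more than $k/4$ of its copies remain. The conditional probability $\nu_i$ that the next copy has identity $i$ is then at least $(k/4)/(nk)=\lambda$. The seller knows $\nu_i$, and admits such a copy with probability $\lambda/\nu_i$. This decision does not involve the type of the copy. ∎
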